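# Covering Integer Programs with Slightly Relaxed Multiplicity Constraints: A Lossless Reduction to Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *covering integer program (CIP)* asks for a cheapest nonnegative integer vector $x$ with $Ax\ge b$ and $x\le d$. Let the entries of $A$ lie in $[0,1]$, with at most $\alpha$ nonzeros per column, and let every $b_i\ge1$. To approach the optimum of the linear relaxation one must violate the *multiplicity constraints* $x\le d$. For small violations we determine the trade-off exactly, in terms of the integrality gap $\Gamma_\alpha$ of weighted Set Cover with sets of size at most $\alpha$.

For every $\alpha$ and every $0<\varepsilon\le1$, there is a solution $x\le\lceil(1+\varepsilon)d\rceil$ of cost at most $(1+1/\varepsilon)\Gamma_\alpha$ times the LP optimum. No smaller factor is valid, even for column-restricted programs. With the harmonic number $H_\alpha$ in place of $\Gamma_\alpha$, the solution is found in deterministic polynomial time. We obtain a similar exact formula for small additive violations. Finally, for column-restricted programs whose underlying $(0,1)$-programs can be rounded within a factor $\gamma$, we find a solution $x\le2d$ within $4\gamma$ of the LP optimum. The previous bounds were $10d$ and $10\gamma$.

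**Keywords:** covering integer programs, bicriteria approximation, integrality gap, set cover.

## 1 Introduction

Covering integer programs generalize Set Cover in two ways. An object may contribute different amounts to different requirements, and only a limited number of copies of it may be available. Together these features can make the linear relaxation arbitrarily weak. This paper asks how much of its strength is restored by a few extra copies.

**Definition 1.1** *Let $A\in[0,1]^{m\times n}$ have no zero column, and let $b\in[1,\infty)^m$, $c\in R_+^n$ and $d\in\{1,2,\dots\}^n$. The CIP $\mathcal P=(A,b,c,d)$ is $\min\{c^Tx: Ax\ge b,\ x\le d,\ x\in Z_+^n\}$. We write $B=\min_i b_i$, and $\rho_j$ for the least nonzero entry of column $j$. The* dilation *$\alpha$ is the largest number of nonzeros in a column.*

The program is *column-restricted* (a CCIP) if every nonzero entry of column $j$ equals $\rho_j$. Its *pattern* is then the $(0,1)$-matrix with the same support as $A$. We assume that the linear relaxation is feasible and denote its optimum by $y_*$.

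For an integer vector $u\ge d+\mathbf 1$, a *$u$-relaxed solution* is a vector $z\in Z_+^n$ with $Az\ge b$ and $z\le u$. For a scalar $k>1$, *$k$-relaxed* refers to $u=\lceil kd\rceil$. Some relaxation is necessary [1]: minimizing $x_2$ subject to $(1-\delta)x_1+x_2\ge1$ and $x\le\mathbf 1$ costs $\delta$ fractionally and $1$ integrally.

**Previous work.** Let $\Gamma_s$ be the supremum of the integrality gaps of weighted Set Cover instances with sets of size at most $s$. It is well known that $\Gamma_1=1$, $\Gamma_2=4/3$ and $\Gamma_s=(1+o(1))\ln s$. We will use Chvátal's upper bound, in which $H_s=1+\frac12+\dots+\frac1s$.

**Theorem 1.1** *[5] For weighted Set Cover with sets of size at most $s$, the greedy algorithm finds a cover of cost at most $H_s$ times the LP optimum.*

Kolliopoulos [7] showed how to find for a CCIP a 12-relaxed solution of cost $O(y_*\log\alpha)$. His theorem has been strengthened in two directions.

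The first drops the column restriction. For $0<\varepsilon\le1$, Kolliopoulos and Young [9] found $(1+\varepsilon)$-relaxed solutions within a factor $O(1+\ln(1+\alpha)/(\varepsilon^2B))$ of $y_*$. They asked whether logarithmic cost is possible with one extra copy of each column, and showed that it is when $d$ is bounded. Chen, Harris and Srinivasan [4] gave a randomized algorithm with factor $1+\varepsilon+4\ln(1+\Delta_1)/(\varepsilon B)$, where $\Delta_1\le\alpha$ is the largest column sum. They also proved that the dependence on $1/\varepsilon$ is necessary. For $\varepsilon B\le1$ and large $\alpha$, tuning the parameters of their Theorem 2.8 yields the factor $\frac{1+\varepsilon}{\varepsilon B}(\ln\alpha+\ln\ln\alpha+O(1))$. The algorithms that respect $x\le d$ exactly [3, 4, 9] use knapsack-cover inequalities and give no guarantee relative to $y_*$.

The second direction exploits the fact that the proof in [7] is a reduction to $(0,1)$-programs. Chakrabarty, Grant and Könemann [2, Theorem 2] assume that the $(0,1)$-programs on the pattern of a CCIP can be rounded within a factor $\gamma$. They obtain a 10-relaxed solution of cost at most $10\gamma y_*$. In place of the normalization of Definition 1.1 they need only $A_{ij}\le b_i$.

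**Our results.** We improve on both lines of work. Define the *price* of the bounds $u$ as

$$\lambda(\mathcal P,u)=\max\left\{1+\frac1B,\ \ \max_j\frac{\min\{u_j/B,\ 1/\rho_j\}}{u_j-d_j}\right\}.\tag{1}$$

Our main result, Theorem 3.1, is that every CIP has a $u$-relaxed solution of cost at most $\lambda(\mathcal P,u)\,\Gamma_\alpha y_*$. A solution of cost at most $\lambda(\mathcal P,u)H_\alpha y_*$ is found in deterministic polynomial time. A matching lower bound gives the following exact worst-case ratios to $y_*$, for every $\alpha$ (Theorem 5.1).

| Copies allowed | Restrictions | Worst-case ratio |
|---|---|---|
| $2d$ | none | $2\,\Gamma_\alpha$ |
| $\lceil(1+\varepsilon)d\rceil$ | all $b_i\ge B$, and $0<\varepsilon\le1/B$ | $\frac{1+\varepsilon}{\varepsilon B}\,\Gamma_\alpha$ |
| $d+\mathbf 1$ | all $d_j\le D$ and $\rho_j\ge\rho$, where $\rho\le\frac12$ | $\min\{D+1,1/\rho\}\,\Gamma_\alpha$ |

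For $k>1+1/B$ we do not obtain the exact ratio. For fixed $k$ and $B$ we find a $k$-relaxed solution within $\frac{k}{(k-1)B}H_\alpha+5k$ of $y_*$ (Theorem 3.2), while $\frac{k}{(k-1)B}\Gamma_\alpha$ remains a lower bound.

For a CCIP whose pattern can be rounded within $\gamma$, we find a $u$-relaxed solution of cost at most $(\lambda(\mathcal P,u)+2)\gamma y_*$ (Theorem 4.1). Under exactly the hypotheses of [2] we find a 2-relaxed solution of cost at most $4\gamma y_*$. We also find a $(1+\varepsilon)$-relaxed one of cost $(1+o(1))\gamma y_*/\varepsilon$ as $\varepsilon\to0$, where the leading constant is best possible (Theorem 4.2).

**Significance of the contribution.** The starting point of [7] was the contrast between $(0,1)$ and general programs. In the ranges of the table, that contrast amounts to one explicit factor that does not depend on $\alpha$. The leading term for large $\alpha$ and multiplicative violation could already be extracted from [4]. What is new is that nothing at all is lost, for any $\alpha$. For example, the ratio for 2-relaxed solutions with $\alpha=2$ is exactly $8/3$, and any improved LP-relative algorithm for Set Cover transfers in full.

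The last row of the table answers the question of [9] quantitatively. In particular, one extra copy suffices for logarithmic cost whenever the nonzero entries are bounded below, however large $d$ is. Our bounds are in terms of $\alpha$, so those of [4] can still be better when $\Delta_1\ll\alpha$ or $\varepsilon B$ is large.

**Algorithmic techniques.** We scale up the fractional solution and pin the variables that reach their bounds, as in [1, 9]. We then sort each row and cut it into blocks of unit mass, following Shmoys and Tardos [10]. The blocks become the elements of a Set Cover instance.

The difficulty is that a column may straddle two blocks in each of its rows. Putting it in both doubles the set size, while putting it in one wastes mass. We instead cut the column into pieces, each meeting at most one block per row, and show that two copies replace any number of chosen pieces. Columns that cannot afford two further copies are kept whole and paid for from their integer part. Section 4 refines the grouping-and-scaling method of [8, 7, 2].

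Section 2 collects three tools. Sections 3 and 4 treat general and column-restricted programs, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries

All data and parameters are rational. Let $x_*$ be an optimal fractional solution, and write $v(P)=\sum_{j\in P}v_j$.

Throughout Section 3, $\mathcal A$ is an algorithm for weighted Set Cover. On sets of size at most $s$ it returns a cover of cost at most $\beta_s$ times the LP optimum. Exhaustive search gives $\beta_s=\Gamma_s$, and Theorem 1.1 gives $\beta_s=H_s$ in polynomial time. We always have $\beta_s\ge3/2$ for $s\ge3$, because covering four points by triples costs $4/3$ fractionally and $2$ integrally.

Order the support of each row by nonincreasing entries. An initial segment of this order is a *prefix* of the row.

**Lemma 2.1** *Let $K\ge0$. If $w(P)\ge\phi(P)-K$ for every prefix $P$ of row $i$, then $(Aw)_i\ge(A\phi)_i-K$.*

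**Proof.** The row is a nonnegative combination of the indicator vectors of its prefixes. The coefficients add up to its largest entry, which is at most 1. ∎

The next lemma explains formula (1). It measures the fractional supply left after some columns are pinned at their relaxed bounds.

**Lemma 2.2** *Let $\lambda\ge\lambda(\mathcal P,u)$, let $S$ be any set of columns, and put $r_i=b_i-\sum_{j\in S}A_{ij}u_j$. If $r_i>0$, then*

$$\lambda\sum_{j\notin S}A_{ij}x_{*j}\ \ge\ 1+(\lambda-1/B)\,r_i .$$

**Proof.** Let $E=\sum_{j\in S}A_{ij}(u_j-d_j)$. Since $x_*\le d$, the sum on the left is at least $r_i+E$. By (1), $\lambda A_{ij}(u_j-d_j)\ge\min\{A_{ij}u_j/B,\,1\}$ for every $j$. Summing over $S$ gives

$$\lambda E\ge\min\{(b_i-r_i)/B,\ 1\}\ge1-r_i/B.$$

Adding $\lambda r_i$ proves the lemma. ∎

Let every column have a *mass* $\phi_j\ge0$. A *block* of row $i$ consists of positive portions of the masses of some columns in the support of that row. Its mass is the sum of these portions. It *lies in* a prefix $P$ if all its columns belong to $P$. A *block system* gives each row a family of blocks such that, within a row, each column $j$ contributes to at most two blocks and contributes at most $\phi_j$ in total.

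Given a block system, represent column $j$ by the interval $[0,\phi_j)$. For each row, lay out the portions of $j$ in that row as disjoint half-open subintervals. The endpoints from all rows cut the interval into at most $2\alpha+1$ *pieces*. A piece *belongs to* a block if it is inside the corresponding subinterval. Thus a piece belongs to at most one block per row, and to at most $\alpha$ blocks in all. The lengths of the pieces of a block add up to its mass. Every piece of column $j$ is given cost $c_j$.

**Lemma 2.3** *Choose any collection of pieces, $n_j$ of them from column $j$, and put $w_j=\min\{2,n_j\}$. Call a block* hit *if a chosen piece belongs to it. Then $c^Tw$ is at most the cost of the collection. For each prefix $P$ of a row, $w(P)$ is at least the number of hit blocks of that row that lie in $P$.*

**Proof.** The cost bound holds since $w_j\le n_j$. In a fixed row, the chosen pieces of column $j$ hit at most $n_j$ blocks, and also at most two blocks. ∎

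## 3 The algorithm for general CIPs

We aim to round an arbitrary vector at the cost ratio of Set Cover, losing at most one unit in each row. The first lemma builds the blocks. Each column of positive mass is either *divisible*, with $\phi_j<2/3$, or *rigid*, with $\phi_j<1/3$. The *weight* of a block is its mass plus $1/3$ for every rigid column in it.

**Lemma 3.1** *One can construct in polynomial time a block system in which*

1. *every block has weight at least 1;*
2. *a rigid column contributes to a block either its entire mass or nothing;*
3. *for every prefix $P$ of a row, at least $\phi(P)-1$ blocks of that row lie in $P$.*

**Proof.** Fix a row and insert its columns, in order, into an initially empty pool. We maintain that the pool holds at most one *remnant*, that is, the unused part of a column that has been cut. After each insertion, and for as long as the pool has mass greater than 1, we remove a block as follows.

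Suppose first that the rigid columns in the pool have total mass greater than $1/3$. Take an inclusion-minimal set of them with mass greater than $1/3$. It has at least two members, so its weight exceeds 1. By minimality its mass is at most $2/3$.

Otherwise, take all rigid columns in the pool and the whole remnant, if there is one. Their mass is at most $1/3+2/3$. Add uncut divisible columns until the mass is exactly 1, cutting the last one if necessary. Again at most one remnant is left.

A remnant is never cut again, so each column contributes to at most two blocks. Properties 1 and 2 hold by construction. Every block has mass in $(1/3,1]$, so there are at most $2n$ blocks. Once the last column of $P$ has been processed, all blocks formed so far lie in $P$, and their total mass is at least $\phi(P)-1$. This gives Property 3. ∎

**Lemma 3.2** *Given $y\in R_+^n$, one can find in polynomial time, with one call to $\mathcal A$, an integer vector $z$ such that*

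$$\lfloor y_j\rfloor\le z_j\le\max\{2,\lceil y_j\rceil\}\ \text{ for all } j,\qquad Az\ge Ay-\mathbf 1,\qquad c^Tz\le\beta_\alpha\,c^Ty.$$

**Proof.** *Case $\alpha\ge3$.* Here $\beta_\alpha\ge3/2$. Each column is of one of three kinds.

- If $\lceil y_j\rceil\le\frac32y_j$, put $q_j=\lceil y_j\rceil$ and $\phi_j=0$.
- If $0<y_j<2/3$, the column is divisible, with $q_j=0$ and $\phi_j=y_j$.
- If $1<y_j<4/3$, the column is rigid, with $q_j=1$ and $\phi_j=y_j-1$.

In all cases $q_j+\phi_j\ge y_j$. Apply Lemma 3.1 and form the pieces. By Property 2, a rigid column is a single piece.

Consider the Set Cover instance whose elements are the blocks and whose sets are the pieces. Its sets have size at most $\alpha$. Give each piece its length as a fractional value, and add $1/3$ for the piece of a rigid column. By Property 1 this is a fractional cover. Run $\mathcal A$, derive $w$ from its output as in Lemma 2.3, and put $z=q+w$.

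The bounds on $z_j$ hold because $w_j\le2$ for divisible columns, $w_j\le1$ for rigid ones, and $w_j=0$ otherwise. Every block is hit, so Property 3 and Lemmas 2.3 and 2.1 give $Aw\ge A\phi-\mathbf 1$. Hence $Az\ge Ay-\mathbf 1$.

The cost of $z$ is at most $c^Tq$ plus $\beta_\alpha$ times the cost of the fractional cover. A column of the first or second kind contributes at most $\beta_\alpha c_jy_j$ to this bound. A rigid column contributes

$$c_j\bigl(1+\beta_\alpha(\phi_j+\tfrac13)\bigr)\le\beta_\alpha c_j(1+\phi_j)=\beta_\alpha c_jy_j .$$

*Case $\alpha\le2$.* Put $\phi=y-\lfloor y\rfloor$. Let $v$ be a cheapest vertex of the polytope given by $0\le v\le\lceil\phi\rceil$ and by $v(P)\ge\lfloor\phi(P)\rfloor$ for all prefixes of all rows. The polytope contains $\phi$, so $c^Tv\le c^T\phi$.

A standard argument shows that $v$ is half-integral. For each row and each of its nonempty prefixes $P$, with last column $j$, introduce a new variable by the equation $\pi_P=\pi_{P\setminus\{j\}}+v_j$, where $\pi_\emptyset=0$. The polytope is now described by these equations and by integer bounds on single variables. Each variable occurs in at most two equations, with coefficients $\pm1$.

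At a vertex, the nonintegral variables have linearly independent columns, so they occur in at least as many equations as there are such variables. Each of these equations contains at least two of them. Counting occurrences shows that each contains exactly two, and that each nonintegral variable occurs exactly twice. The subsystem therefore splits into cycles. A nonsingular cycle has determinant $\pm2$, and Cramer's rule gives half-integrality.

In each row, list the columns with $v_j=1/2$ in order, and pair the first with the second, the third with the fourth, and so on. Take the pairs as elements and these columns as sets. The sets have size at most $\alpha$, and the values $1/2$ form a fractional cover. Let $w$ be the indicator vector of the columns that $\mathcal A$ chooses or that have $v_j=1$. Then $c^Tw\le\beta_\alpha c^Tv$, and $w(P)\ge\lfloor v(P)\rfloor\ge\lfloor\phi(P)\rfloor$ for every prefix. By Lemma 2.1, $z=\lfloor y\rfloor+w$ is as required. ∎

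The full algorithm is now short.

ALGORITHM BLOCK_COVER($\mathcal P,u$)

*Step 1.* Compute $x_*$ and $\lambda=\lambda(\mathcal P,u)$.

*Step 2.* Set $y_j=\min\{\lambda x_{*j},\,u_j\}$ for every $j$.

*Step 3.* Round $y$ by Lemma 3.2 and output the resulting vector $z$.

**Theorem 3.1** *For every CIP $\mathcal P$ and every integer vector $u\ge d+\mathbf 1$, Algorithm* BLOCK_COVER *outputs a $u$-relaxed solution of cost at most $\lambda(\mathcal P,u)\beta_\alpha y_*$. Thus a solution of cost at most $\lambda(\mathcal P,u)\Gamma_\alpha y_*$ exists, and one of cost at most $\lambda(\mathcal P,u)H_\alpha y_*$ can be found in deterministic polynomial time.*

**Proof.** The cost bound follows from $y\le\lambda x_*$. Each $u_j$ is an integer with $u_j\ge\max\{2,y_j\}$, so $z\le u$.

Let $S=\{j:y_j=u_j\}$ and define $r_i$ as in Lemma 2.2. We have $z_j=u_j$ on $S$, so every row with $r_i\le0$ is satisfied. If $r_i>0$, then Lemma 2.2 and $\lambda-1/B\ge1$ give

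$$(Ay)_i\ge(b_i-r_i)+1+r_i=b_i+1.$$

Hence $(Az)_i\ge b_i$. ∎

For $u=\lceil kd\rceil$ we have $u_j/(u_j-d_j)\le k/(k-1)$. Therefore

$$\lambda(\mathcal P,\lceil kd\rceil)\le\frac{k}{(k-1)B}\qquad\text{whenever }1<k\le1+1/B.\tag{2}$$

For larger $k$ we can keep the factor in (2) by letting the sets grow by a factor independent of $\alpha$.

**Theorem 3.2** *Suppose that $K=(k-1)B\ge1$, and let $N=\lceil2K\rceil$. With one call to $\mathcal A$, and in time polynomial in the input size and $4^N$, one can find a $k$-relaxed solution of cost at most $\max\{3k,\ \frac kK\beta_{4^N\alpha}\}\,y_*$. For the greedy algorithm this is at most $(\frac kKH_\alpha+5k)\,y_*$.*

**Proof.** Note that $2K\le N\le3K$, and let $y=kx_*$. If $y_j>1/3$, put $q_j=\lceil y_j\rceil\le3y_j$ and $\phi_j=0$. Otherwise put $q_j=0$ and $\phi_j=y_j$.

In each row, lay the masses end to end in order and cut them into blocks of mass $K/N$, discarding an incomplete last block. Since $K/N\ge1/3$, this is a block system. Group the blocks of the row into consecutive *windows* of $2N$ blocks, the last possibly shorter. Create an element for every choice of $N$ blocks from one window. A piece covers the element if it belongs to one of those blocks.

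Each piece covers at most $4^N\alpha$ elements, and the lengths divided by $K$ form a fractional cover. Run $\mathcal A$, derive $w$ as in Lemma 2.3, and put $z=q+w$. The first cost bound follows, and $z_j\le\max\{2,\lceil y_j\rceil\}\le\lceil kd_j\rceil$.

In each window at most $N-1$ blocks are not hit. A prefix $P$ contains the first $h=\lfloor N\phi(P)/K\rfloor$ blocks of its row. Write $h=2N\ell+p$ with $0\le p<2N$. By Lemma 2.3,

$$w(P)\ge(N+1)\ell+\max\{0,p-N+1\}\ge\frac{h-N+1}2\ge\frac N{2K}\bigl(\phi(P)-K\bigr).$$

Since $w\ge0$ and $N\ge2K$, we get $w(P)\ge\phi(P)-K$. Lemma 2.1 now gives $(Az)_i\ge kb_i-K\ge b_i$. Finally, $H_{4^N\alpha}\le H_\alpha+N\ln4\le H_\alpha+5K$. ∎

## 4 The algorithm for CCIPs

Cutting rows into blocks preserves the dilation, but it may destroy other structure, such as total unimodularity. For CCIPs we now give a reduction that keeps the pattern $M$.

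Following [2], we say that $M$ *can be rounded within* $\gamma\ge1$ if there is a polynomial-time procedure for the following task. It is given nonnegative integer vectors $b',d'$, costs $c\ge0$, and a vector $y$ with $My\ge b'$ and $0\le y\le d'$. It returns an integer vector that satisfies the same constraints and costs at most $\gamma c^Ty$.

Our algorithm takes numbers $\lambda,\mu>0$ and a partition of the columns into classes $J_l$. Each class has a threshold $t_l$ and each column has a number $g_j$, subject to

$$t_l\le\rho_j\quad\text{and}\quad0<g_j\le\mu t_l\qquad\text{for } j\in J_l.$$

ALGORITHM CLASS_COVER

*Step 1.* Set $y_j=\lambda\rho_jx_{*j}/g_j$ and $S=\{j:y_j\ge u_j\}$. Put $z_j=u_j$ for $j\in S$.

*Step 2.* For each nonempty class, obtain $y^l$ and $u^l$ from $y$ and $u$ by zeroing the coordinates outside $J_l\setminus S$. Round $y^l$ with $b'=\lfloor My^l\rfloor$ and $d'=u^l$, and call the result $z^l$.

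*Step 3.* Put $z_j=z^l_j$ for $j\in J_l\setminus S$ and output $z$.

Let $G_{il}=\max\{g_j:j\in J_l,\ A_{ij}>0\}$, with an empty maximum equal to zero, and let $G_i=\sum_lG_{il}$.

**Lemma 4.1** *The output satisfies $z\le u$ and $c^Tz\le\gamma c^Ty$. For every row $i$,*

$$\mu\sum_{j\notin S}A_{ij}z_j\ \ge\ \lambda\sum_{j\notin S}A_{ij}x_{*j}-G_i .$$

**Proof.** The first two assertions are immediate from Steps 1 and 2. For each class,

$$\mu(Az^l)_i\ge\mu t_l(Mz^l)_i\ge G_{il}(Mz^l)_i\ge G_{il}(My^l)_i-G_{il}\ge\lambda\sum_{j\in J_l\setminus S}A_{ij}x_{*j}-G_{il}.$$

Summing over the classes completes the proof. ∎

**Theorem 4.1** *Let $\mathcal P$ be a CCIP whose pattern can be rounded within $\gamma$, and let $u\ge d+\mathbf 1$ be integral. One can find in polynomial time a $u$-relaxed solution of cost at most $(\lambda(\mathcal P,u)+2)\gamma y_*$.*

**Proof.** Take $\lambda=\lambda(\mathcal P,u)$, $\mu=\lambda-1/B\ge1$ and $R=1+\mu$. For $l\ge1$ let $t_l=R^{-l}$ and $J_l=\{j:t_l<\rho_j\le Rt_l\}$, and put $g_j=\mu\rho_j/R$. Then $G_i\le\mu\sum_{l\ge1}R^{-l}=1$.

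By Lemmas 2.2 and 4.1, the columns outside $S$ supply at least $r_i$ to every row with $r_i>0$. So $Az\ge b$. The cost is at most $(\lambda+\lambda/\mu)\gamma y_*$, and $\lambda/\mu=1+1/(B\mu)\le2$. ∎

Under the weaker condition of [2], a requirement $b_i$ may fall inside the range of values of a class. We compensate by scaling up the smallest columns of each class and by the familiar device of shifting the class boundaries.

**Theorem 4.2** *Consider a column-restricted program with arbitrary positive $\rho_j$ and $b_i$, subject only to $A_{ij}\le b_i$, whose pattern can be rounded within $\gamma$. For $0<\varepsilon\le1$ one can find in polynomial time a $(1+\varepsilon)$-relaxed solution of cost at most*

$$\Bigl(1+\frac1\varepsilon\Bigr)\Bigl(1+\frac{\ln3}{\ln(1+2/\varepsilon)}\Bigr)\gamma y_* .$$

*For $\varepsilon=1$ this is a 2-relaxed solution of cost at most $4\gamma y_*$.*

**Proof.** Take $u=\lceil(1+\varepsilon)d\rceil$, $\mu=1/\varepsilon$, $\lambda=1+\mu$ and $R=1+2\mu$. Dividing each row by $b_i$ gives a CIP with $B=1$, whose price is at most $\lambda$ by (2). In the original units, Lemma 2.2 then says that $\lambda\sum_{j\notin S}A_{ij}x_{*j}\ge b_i+\mu r_i$ whenever $r_i>0$. Lemma 4.1 uses no normalization, so the output is feasible provided that $G_i\le b_i$.

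Let the classes correspond to the ranges $[t,Rt)$, where the threshold $t$ is an integer power of $R$. For $s\in[t,Rt)$ define

$$g(s)=\min\{s-t/2,\ \mu t\},$$

and put $g_j=g(\rho_j)$. If $t$ is the threshold of the highest class meeting row $i$, then

$$G_i\le(b_i-t/2)+\mu t\sum_{l\ge1}R^{-l}=b_i .$$

We may first multiply $A$ and $b$ by any $\tau>0$. The cost is then at most $\lambda\gamma F(\tau)$, where $F(\tau)=\sum_jc_jx_{*j}f(\tau\rho_j)$ and $f(s)=s/g(s)$. Let $\tau=R^\theta$ with $\theta$ uniform in $[0,1]$. Since $f(Rs)=f(s)$, each $f(\tau\rho_j)$ has mean

$$\frac1{\ln R}\int_1^R\frac{ds}{g(s)}=\frac{\ln(2\mu)+1+\varepsilon/2}{\ln R}=1+\frac{1+\varepsilon/2-\ln(1+\varepsilon/2)}{\ln R}\le1+\frac{1.095}{\ln R}<2 .$$

So some $\tau\in[1,R]$ has $F(\tau)\le(1+1.095/\ln R)\,y_*$.

The function $g$ is nondecreasing, so $F(\tau')\le(\tau'/\tau)F(\tau)$ for $\tau'\ge\tau$. Put $\eta=1/(1000\lceil\ln R\rceil)$, and try the powers of $1+\eta$ from 1 up to the first that exceeds $R$. There are $O(\ln^2R)$ of them. The best has $F\le(1+1.097/\ln R)\,y_*$, and $1.097<\ln3$. ∎

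## 5 A Lower Bound

We attach to each element of a Set Cover instance a free column that almost satisfies it. The idea comes from the knapsack example of [1] and the lower bound in [4]. Here we need its exact effect.

**Lemma 5.1** *Let $1\le D<U$ be integers, let $B\ge1$, and let $a\in[B/U,1]$ satisfy $a(U-D)<D$. For every $\sigma<\Gamma_\alpha/(a(U-D))$ there is a CCIP with dilation at most $\alpha$, column values $a$ and $1$, all $b_i\ge B$ and all $d_j=D$, in which every integer solution with entries at most $U$ costs more than $\sigma y_*$.*

**Proof.** Take a Set Cover instance with sets of size at most $\alpha$ and gap close to $\Gamma_\alpha$. Let $x^0\le\mathbf 1$ be an optimal fractional cover. The sets become columns of value 1. Give each row a private column of value $a$ and cost zero, and put $b_i=aU+\delta$ for a small $\delta>0$.

Since $U$ copies of a private column do not satisfy its row, every integer solution within the bounds contains a set cover. Fractionally, set the private columns to $D$ and the others to $(a(U-D)+\delta)x^0$. This is feasible for small $\delta$, and letting $\delta\to0$ proves the lemma. ∎

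The *relaxed gap* of a family of programs is the infimum of the numbers $\sigma$ such that every member has a relaxed solution of cost at most $\sigma y_*$.

**Theorem 5.1** *Fix $\alpha\ge1$ and $B\ge1$, and consider the CIPs with dilation at most $\alpha$ and all $b_i\ge B$.*

*(a) For $k$-relaxed solutions, the relaxed gap is at least $\frac{k}{(k-1)B}\Gamma_\alpha$. Equality holds if $1<k\le1+1/B$.*

*(b) Let $D,e\ge1$ be integers, and suppose that $\lambda_0=\frac1e\min\{(D+e)/B,\ 1/\rho\}\ge1+1/B$. For the programs with all $d_j\le D$ and all $\rho_j\ge\rho$, and for the bounds $u_j=d_j+e$, the relaxed gap equals $\lambda_0\Gamma_\alpha$.*

*Both statements remain true if only CCIPs are considered.*

**Proof.** The upper bounds follow from Theorem 3.1, using (2) for (a) and (1) for (b).

For the lower bound in (a), apply Lemma 5.1 with $D>B$, $U=\lceil kD\rceil$ and $a=B/U$, and let $D\to\infty$. For (b), take $U=D+e$ and $a=\max\{\rho,B/U\}$. Then $ae=1/\lambda_0<1$, so the hypotheses of the lemma hold. ∎

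For integral $B$, the range of $k$ in (a) is the largest in which equality holds for all $\alpha$. Indeed, the single constraint $x_1\ge B+\delta$ has gap tending to $1+1/B$, which exceeds $\frac{k}{(k-1)B}\Gamma_1$ once $k>1+1/B$.

For $\alpha=1$ the construction needs only one row, and its pattern has $\gamma=1$. Hence the leading term $\gamma/\varepsilon$ in Theorem 4.2 cannot be improved in general. On the other hand, the factor 2 of Theorem 3.1 does not carry over to reductions that keep the pattern. The example below adapts the triangle with demands $15,10,15$ in Rybin's counterexample to Goemans' unsplittable-flow conjecture (see [6]).

**Theorem 5.2** *For CCIPs with totally unimodular patterns, which have $\gamma=1$, the relaxed gap for 2-relaxed solutions is at least $24/11$.*

**Proof.** Take three columns of unit cost and values $1,\frac23,1$, and three rows with supports $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$. Add to the rows private columns of cost zero and values $\frac12,\frac12,\frac16$ respectively. Let $d=\mathbf 1$ and $b_i=1+\delta$. The pattern is an interval matrix next to an identity matrix, so it is totally unimodular.

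The vector $(\frac13+\delta,\frac14,\frac13+\delta)$, with the private columns at 1, is feasible and costs $\frac{11}{12}+2\delta$. In a 2-relaxed solution of cost at most 1, the first two rows force $(z_1,z_2,z_3)=(0,1,0)$. The third row then receives at most $\frac23+\frac13<b_3$. So every 2-relaxed solution costs at least 2, and we let $\delta\to0$. ∎

## 6 Discussion

In the ranges of Theorem 5.1, the only unknown left in the trade-off is $\Gamma_\alpha$, a quantity that concerns Set Cover alone. For $k>1+1/B$ the relaxed gap lies between the bounds of Theorems 5.1 and 3.2. We do not know whether, for fixed $k$ and $B$, the lower bound is exact for all sufficiently large $\alpha$.

For reductions that keep the pattern, the best coefficient of $\gamma$ for 2-relaxed solutions lies between $24/11$ and $4$, and it would be interesting to determine it. Finally, our algorithms process the rows explicitly. They do not address the implicitly given programs of network design that were raised in [7].
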